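# Stability Limits of the Advanced Step Real-Time Iteration With and Without Active-Set Changes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The contraction estimate for the Advanced Step Real-Time Iteration (AS-RTI) gains a factor $\kappa$ per inner iteration, whether or not the active set changes. We determine what these iterations are worth in closed loop. We consider linear-quadratic problems of arbitrary dimension with polyhedral constraints, a long horizon and cost controllability constant $C$. The scheme uses exact predictions, no shifting, $j\ge1$ inner iterations and a constant Hessian approximation with relative error $\kappa\le1/2$. The largest $C$ up to which it stabilizes all such problems is $\kappa^{-2j}e^{\Theta(1/\kappa)}$, up to a factor $O(j^2)$. Without inequality constraints it is $e^{\Theta(j/\kappa)}$, up to a constant factor. For small $\kappa$, the contraction estimate thus greatly underrates inner iterations on unconstrained problems, while its rate cannot be improved under active-set changes. Two bounded inputs suffice to show this.

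*Keywords:* model predictive control, real-time iterations, closed-loop stability, lower bounds

## 1. INTRODUCTION

Nonlinear Model Predictive Control (NMPC) computes feedback from an Optimal Control Problem (OCP) at each sampling instant. On fast plants only a few solver iterations fit between two samples, and one has to decide how many are enough. A lower bound on this number is strongest when it holds for benign problems. We therefore consider the OCP

$$
\min_w\ \sum_{i=0}^{N-1}w_i^\top Hw_i\quad\text{s.t.}\quad s_0=x,\quad s_{i+1}=As_i+Bu_i,\quad w_i\in\Omega. \tag{1}
$$

Here, $w_i=(s_i,u_i)$ collects the state and input of stage $i$, and $x$ is the current state. We assume $H\succ0$ and that $\Omega$ is a polyhedron containing the origin. The problem is *unconstrained* if $\Omega$ is the whole space.

The Real-Time Iteration (Diehl, 2001) performs one step of Sequential Quadratic Programming (SQP) per sample. The AS-RTI (Nurkanović et al., 2019) precedes this *outer* iteration by *inner* iterations at a predicted state. Nurkanović et al. (2020, Theorem 9) proved that the numerical error then decreases geometrically in the number of inner iterations, apart from a term due to the prediction error. Their estimate allows active-set changes and has the same form as for a fixed active set. Frey et al. (2024) extended the analysis to further kinds of inner iterations.

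These estimates treat the states as given, as do the tracking lower bounds of Madden et al. (2021). In closed loop, the numerical error also drives the state. Stability is known for sufficiently fast sampling (Zanelli et al., 2021) and for sufficiently many iterations (Liao-McPherson et al., 2020). Closest to our setting, Liao-McPherson et al. (2022) give explicit sufficient iteration numbers for input-constrained linear MPC. These results insert a contraction estimate into a Lyapunov or small-gain argument. They do not determine how much is lost by doing so.

### 1.1 Contributions and Outline

We study the AS-RTI for (1) with exact predictions, without shifting, and with a constant Hessian approximation of relative error $\kappa\le1/2$. Let $C^*(j,\kappa)$ be the largest cost controllability constant up to which $j\ge1$ inner iterations stabilize every problem, of any dimension, for long horizons. Let $C^*_0(j,\kappa)$ be the same quantity for unconstrained problems. With absolute constants $c,c'>0$, we prove

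$$
c\,e^{c/\kappa}\kappa^{-2j}\le C^*(j,\kappa)\le j^2e^{c'/\kappa}\kappa^{-2j}, \tag{2}
$$

$$
c\,e^{cj/\kappa}\le C^*_0(j,\kappa)\le e^{c'j/\kappa}. \tag{3}
$$

The contributions are: (1) an example with two bounded inputs, which shows that the factor $\kappa^{-2}$ per inner iteration delivered by the contraction estimate is optimal, (2) a stability theorem that gains a further factor $e^{c/\kappa}$ under arbitrary active-set changes, (3) a proof that without constraints this factor is gained by every inner iteration, together with a matching example.

For fixed $\kappa$ and $C\to\infty$, the smallest sufficient $j\ge1$ is therefore asymptotic to $\ln C/(2\ln(1/\kappa))$. Without constraints it is of order $\kappa\ln C$.

Section 2 defines the closed loop. Section 3 provides an estimate for projections onto nested sets, from which Section 4 derives stability. Section 5 constructs the examples.

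## 2. THE ADVANCED STEP REAL-TIME ITERATION IN CLOSED LOOP

This section states the scheme and our assumptions. Throughout, $c$ and $c'$ denote positive absolute constants that may change between occurrences, and $\lesssim$ means "at most an absolute constant times".

### 2.1 Sequential Quadratic Programming

**Assumption 1.** (Hessian Approximation) All Quadratic Programs (QPs) use the same stage matrix $W\succ0$ in place of $H$, where $(1-\kappa)W\preceq H\preceq(1+\kappa)W$ and $0<\kappa\le1/2$.

We use the norms $\|w_i\|^2=w_i^\top Ww_i$ and $\|w\|^2=\sum_i\|w_i\|^2$, and reserve $|\cdot|$ for the Euclidean norm. We write $w_{\ge i}=(w_i,w_{i+1},\dots)$ and pad finite sequences with zeros when needed. The matrix $G:=I-W^{-1}H$ acts on each stage. It is self-adjoint with $\|G\|\le\kappa$, and the cost is

$$J(w)=\|w\|^2-\langle w,Gw\rangle.$$

Conversely, every such pair $(W,G)$ defines a cost that satisfies Assumption 1.

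A *trajectory* is a sequence of stages that obeys the dynamics and the constraints. Let $\mathcal F_N(x)$ be the set of trajectories of length $N$ starting at $x$, square-summable if $N=\infty$. A full SQP step from $w$ minimizes $\frac12\|w'\|^2-\langle w',Gw\rangle$ over this set. It is therefore the projection

$$T_x(w)=\Pi_{\mathcal F_N(x)}(Gw).$$

The map $T_x$ is a $\kappa$-contraction whose fixed point is the solution $\bar w(x)$ of (1).

### 2.2 The Closed Loop

With an exact prediction, the $j$ inner iterations and the outer iteration use the same state. Setting $p:=j+1$, we obtain

$$
x^k=[A\ B]\,w_0^{k-1},\qquad w^k=T_{x^k}^{\,p}(w^{k-1}),\qquad k\ge0. \tag{4}
$$

As in Nurkanović et al. (2020), the previous output is the initial guess and is not shifted. Shifted feasible guesses permit a different stability argument (Scokaert et al., 1999). For the primal iterates, the contraction estimate takes the form

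$$\|w^k-\bar w(x^k)\|\le\kappa^{p}\big(\|w^{k-1}-\bar w(x^{k-1})\|+\|\bar w(x^k)-\bar w(x^{k-1})\|\big).$$

We describe the plant by a variant of the cost controllability condition of Grüne et al. (2010).

**Assumption 2.** (Cost Controllability) For some $C\ge1$, every $q_0\in\Omega$ is the first stage of an infinite trajectory $q$ with $J(q)\le C\,q_0^\top Hq_0$.

This makes all QPs in (4) feasible and implies $\|q\|^2\le3C\|q_0\|^2$. The constant $C$ bounds the time constant of the optimally controlled plant, measured in samples.

**Definition 3.** (Stability Limit) The loop (4) is *stable* if there are $a>0$ and $b\in(0,1)$ such that $\|w^k\|\le ab^k\|w^{-1}\|$ for all $k\ge0$ and all trajectories $w^{-1}$ of length $N$. The number $C^*(j,\kappa)$ is the supremum of all $C$ for which there is an $N_0$ such that (4) is stable for all $N\ge N_0$ and all problems satisfying Assumptions 1 and 2. Restricting to unconstrained problems defines $C^*_0(j,\kappa)$.

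## 3. VARIATION ESTIMATE FOR NESTED PROJECTIONS

In this section we bound how much the projection of a moving point onto a shrinking convex set can vary. The proof adapts the dyadic argument behind the Rademacher–Menshov inequality, see Lewko and Lewko (2012) for its square-variation form.

If $z$ is the projection of $y$ onto a closed convex set containing $q$, then $\langle y-z,q-z\rangle\le0$. Consequently,

$$
\|z-y\|^2+\|q-z\|^2\le\|q-y\|^2,\qquad \|z\|^2\le\|y\|^2+\|q\|^2. \tag{5}
$$

For the second inequality, note that its slack equals $\|y+q-z\|^2-2\langle y-z,q-z\rangle$.

Let $F_0\supseteq\dots\supseteq F_K$ be nonempty closed convex sets in a Hilbert space, with projections $\Pi_k$. For $a\le b$ define

$$\rho_{ab}(y):=\big(\operatorname{dist}(y,F_b)^2-\operatorname{dist}(y,F_a)^2\big)^{1/2}.$$

A *grid* $\pi$ of order $n$ consists of integers $0\le t_0\le\dots\le t_{2^n}\le K$. Its coarsening of order $n'\le n$ keeps the points whose index is a multiple of $2^{n-n'}$. For a path $y=(y_0,\dots,y_K)$ let

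$$
V_n(y)^2:=\max_\pi\sum_i\|y_{t_{i+1}}-y_{t_i}\|^2,\qquad R_\pi(y)^2:=\sum_i\rho_{t_it_{i+1}}(y_{t_i})^2,
$$

where the maximum is over grids of order $n$. Note that $V_n$ is nondecreasing in $n$.

**Lemma 4.** The following statements hold.

(i) The function $\rho_{ab}$ is 1-Lipschitz, and $\|\Pi_by-\Pi_ay\|\le\rho_{ab}(y)$.

(ii) If $\pi$ has order $n$ and $\pi'$ is its coarsening of order $n'$, then $|R_\pi(y)-R_{\pi'}(y)|\le\sum_{l=n'+1}^nV_l(y)$.

(iii) The path $z_k=\Pi_ky_k$ satisfies $V_n(z)\le V_n(y)+\max_\pi R_\pi(y)$, with the maximum over grids of order $n$.

*Proof:* The inequality in (i) follows from (5). The gradient of $\rho_{ab}^2$ is $2(\Pi_ay-\Pi_by)$. Hence $(\rho_{ab}^2+\varepsilon)^{1/2}$ is 1-Lipschitz for every $\varepsilon>0$, and so is $\rho_{ab}$.

For (ii) it suffices to treat $n'=n-1$. Since $\rho^2$ is additive over adjacent intervals, $R_{\pi'}(y)$ arises from $R_\pi(y)$ by replacing the argument $y_{t_i}$ by $y_{t_{i-1}}$ for odd $i$. Now use (i) and the triangle inequality.

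Statement (iii) follows from $\|z_b-z_a\|\le\|y_b-y_a\|+\rho_{ab}(y_a)$. □

## 4. STABILITY PROPERTIES

In this section we prove the left inequalities in (2) and (3). We first bound the cost accumulated over $K=2^L$ samples, using an infinite-horizon copy of the scheme.

Fix a solution of (4). Let $F_k$ consist of the trajectories in $\mathcal F_\infty(x^0)$ whose first $k$ stages are the applied stages $w_0^0,\dots,w_0^{k-1}$. These sets are nonempty, closed, convex and nested. Let $S$ delay a sequence by prepending a zero stage, and define

$$v_0^0:=w^{-1},\qquad v_k^m:=\Pi_kGv_k^{m-1}\ \ (1\le m\le p),\qquad v_{k+1}^0:=Sv_k^p.$$

Here the subscript counts samples, so each $v^m=(v_0^m,\dots,v_K^m)$ is a path in the sense of Section 3. The effect of the finite horizon is measured by

$$\Delta^2:=\sum_{k<K}\rho_{k,k+1}(Gv_k^j)^2.$$

Finally, let $n_m:=\lfloor2m\log_2(1/\kappa)\rfloor$.

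**Lemma 5.** There are absolute constants $\delta\in(0,1/2]$ and $c_0$ with the following property. Suppose that Assumptions 1 and 2 hold, that $\|w^{-1}\|\le1$ and $\operatorname{dist}(0,F_0)^2\le2$, and that one of these conditions is met:

(a) $2^{L/2}\kappa^p\le\delta$;

(b) $\kappa\le\delta$ and $L\le n_j+\delta/\kappa$;

(c) the problem is unconstrained and $(2\kappa)^p\binom{L+p}{p}\le\delta$.

Then $\operatorname{dist}(0,F_K)\le c_0(1+\Delta)$.

*Proof:* Let $\bar v_k=\Pi_kG\bar v_k$ be the minimizer of $J$ over $F_k$. Put $\beta_{ab}^2:=J(\bar v_b)-J(\bar v_a)$ and $\beta:=\beta_{0K}$. Since $\|\bar v_k\|\lesssim1+\beta$, it suffices to prove

$$
\beta\le2\Delta+c\,\delta(1+\beta) \tag{6}
$$

with $c$ independent of $\delta$, and then to choose $\delta$ small.

Optimality of $\bar v_a$ gives $\|\bar v_b-\bar v_a\|^2\le2\beta_{ab}^2$. For every $w$ we have the identity

$$J(w)-J(\bar v_a)=\|w-G\bar v_a\|^2-\|\bar v_a-G\bar v_a\|^2-\langle w-\bar v_a,G(w-\bar v_a)\rangle.$$

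Taking $w=\bar v_b$ gives $\rho_{ab}(G\bar v_a)^2\le2\beta_{ab}^2$. Taking $w=\Pi_bG\bar v_a$ and using Lemma 4(i) gives $\beta_{ab}^2\le\frac32\rho_{ab}(G\bar v_a)^2$. Summing over a grid yields

$$
V_n(\bar v)\le2\beta,\qquad R_\pi(G\bar v)\le2\beta,\qquad \beta\le2R_\pi(G\bar v), \tag{7}
$$

where the last inequality requires that $\pi$ runs from $0$ to $K$.

The errors $e_k^m:=v_k^m-\bar v_k$ satisfy $\|e_k^m\|\le\kappa^m\|e_k^0\|$ and $\|e_{k+1}^0\|\le\frac12\|e_k^0\|+\|\bar v_k\|+\|\bar v_{k+1}\|$. Moreover, apart from its first point, the path $v^0$ is an isometric, reindexed copy of part of $v^p$. Therefore

$$
\|e_k^m\|\lesssim\kappa^m(1+\beta),\qquad V_n(v^0)\le c(1+\beta)+V_n(v^p). \tag{8}
$$

By Lemma 4(i), every grid of order $n$ then satisfies

$$
|R_\pi(Gv^{m-1})-R_\pi(G\bar v)|\lesssim2^{n/2}\kappa^m(1+\beta). \tag{9}
$$

On the finest grid $t_i=i$ we have $R_\pi(Gv^j)=\Delta$. Coarsening it to order $n\le L$ and using Lemma 4(ii), (7) and (9), we obtain

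$$
\beta\le2\Delta+c\,2^{n/2}\kappa^p(1+\beta)+2\kappa\sum_{l=n+1}^LV_l(v^j). \tag{10}
$$

*Case (a).* Inequality (10) with $n=L$ gives (6).

*Case (b).* For $1\le m\le p$ and $n\le L$ we have

$$V_n(v^m)\le c(1+\beta)+2\kappa\sum_{l=n_m+1}^nV_l(v^{m-1}).$$

For $n\le n_m$ this follows from (7) and (8), because $2^{n/2}\kappa^m\le1$. For $n>n_m$, apply Lemma 4(iii), coarsen to order $n_m$, and use (7) and (9).

Set $\lambda:=1+8\kappa$ and $Y_m:=\max_{n\le L}\lambda^{-\max(n-n_m,0)}V_n(v^m)$. Summing a geometric series gives

$$Y_m\le c(1+\beta)+\tfrac14\lambda^{n_m-n_{m-1}+1}Y_{m-1}\le c(1+\beta)+\tfrac12Y_{m-1}.$$

The last step holds for $\kappa\le\delta$ with $\delta$ small, since $\kappa\log(1/\kappa)\to0$. By (8), $Y_0\le c(1+\beta)+Y_p$. Hence $Y_m\lesssim1+\beta$ for all $m$.

Now use (10) with $n=\min(n_j,L)$. Its second term is at most $c\kappa(1+\beta)$, and its third is at most $2\delta e^{8\delta}Y_j$. This proves (6).

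*Case (c).* Here $F_k=\bar v_k+U_k$ with nested subspaces $U_k$. If $P_k$ projects onto $U_k$, then $e_k^m=P_kGe_k^{m-1}$. We apply Lemma 4 to the sets $U_k$ and mark the corresponding quantities by a superscript $U$. Thus $\rho^U_{ab}(y)=\|(P_a-P_b)y\|\le\|y\|$.

Let $X_n^m:=\max_k\|e_k^m\|+V_n(e^m)$. Coarsening to order zero shows that, for all grids of order $n\le L$,

$$\max\{X_n^m,\ R_\pi^U(Ge^{m-1})\}\le2\kappa\sum_{l=0}^nX_l^{m-1}\le(2\kappa)^m\binom{n+m}{m}X_L^0,$$

where the second inequality follows by induction on $m$. In particular, $X_L^p\le\delta X_L^0$. By (7) and (8), $X_L^0\le c(1+\beta)+X_L^p$, so $X_L^0\lesssim1+\beta$.

For affine sets, $\rho_{ab}(y)=\|\Pi_by-\Pi_ay\|$. On the finest grid this gives

$$R_\pi(G\bar v)\le R_\pi(Gv^j)+R_\pi^U(Ge^j)\le\Delta+\delta X_L^0,$$

and (6) follows from (7). □

Case (a) is what the contraction estimate alone provides. The other two cases supply the exponential factors in the next theorem.

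**Theorem 6.** There are absolute constants $c,c'>0$ with the following property. Suppose that Assumptions 1 and 2 hold, that $j\ge1$ and that $N\ge c'C\ln(2C)$. Then (4) is stable if $C\le c\,e^{c/\kappa}\kappa^{-2j}$. For unconstrained problems it is also stable if $C\le c\,e^{cj/\kappa}$.

*Proof:* Let $K=2^L$ be the smallest power of two with $K\ge4(1+384c_0^2)C$. For small $c$, the first hypothesis implies $K\le\frac12\delta^2\,2^{\delta/\kappa}\kappa^{-2j}$. This gives condition (b) if $\kappa\le\delta$, and (a) otherwise. The second hypothesis implies $K\le\delta^2\,2^{\delta p/(12\kappa)}$. Since $\binom{L+p}{p}\le(e(1+L/p))^p$, this gives (c) if $\kappa\le\delta/12$, and (a) otherwise.

Define $\|w\|_*^2:=\sum_i\vartheta^i\|w_i\|^2$ with $\vartheta:=1+1/(6C)$. The case $w^{-1}=0$ is trivial. Otherwise we scale $W$ and $H$ together so that $\|w^{-1}\|_*=1$.

Consider one step $w=T_{x^k}(w^-)$ and let $y:=Gw^-$. Each tail of $w$ is the projection of the tail of $y$ onto the trajectories with the same initial state. Hence (5) and Assumption 2 give

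$$\|w\|^2\le\|y\|^2+3C\|w_0^k\|^2,\qquad\|w_{\ge i}\|^2\le\|y_{\ge i}\|^2+3C\|w_i\|^2\quad(i\ge1).$$

Adding these with weights $1$ and $\vartheta^i-\vartheta^{i-1}\le\vartheta^i/(6C)$ yields $\|w\|_*^2\le\frac12\|w^-\|_*^2+6C\|w_0^k\|^2$. Every iterate of sample $k$ therefore satisfies $\|w\|_*^2\le\frac12\|w^{k-1}\|_*^2+12C\|w_0^k\|^2$. With $E^2:=\sum_{k<K}\|w_0^k\|^2$, it follows that

$$
\sum_{k<K}\|w^k\|_*^2\le1+24CE^2, \tag{11}
$$

and that the right-hand side also bounds $\|w\|_*^2$ for every inner iterate of these samples.

Next we bound $\Delta$. Continue $w$ from its last stage by Assumption 2, and call the result $\hat w$. Then

$$\|\hat w-w\|^2\le\varepsilon^2:=3C\vartheta^{1-N}(1+24CE^2).$$

Since $y$ vanishes beyond the horizon, $\|\hat w-y\|^2\le\operatorname{dist}(y,\mathcal F_\infty(x^k))^2+\varepsilon^2$. By (5), $w$ is within $2\varepsilon$ of the projection of $y$ onto $\mathcal F_\infty(x^k)$. By induction and $\kappa\le1/2$, the $m$-th iterate of sample $k<K$ is within $4\varepsilon$ of $(v_k^m)_{\ge k}$.

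The function $\rho_{k,k+1}$ depends only on the tail from stage $k$. It is at most $\varepsilon$ when this tail is the point $y$ of the outer iteration, because $\hat w$ then begins with $w_0^k$. Lemma 4(i) gives $\rho_{k,k+1}(Gv_k^j)\le3\varepsilon$, so $\Delta\le3\sqrt K\varepsilon$.

Continuing $w^{-1}$ in the same way shows $\operatorname{dist}(0,F_0)^2\le1+3C\vartheta^{1-N}$. For large $c'$ this is at most $2$, and Lemma 5 gives

$$E\le\operatorname{dist}(0,F_K)\le c_0(1+3\sqrt K\varepsilon)\le2c_0+E/2.$$

Thus $E\le4c_0$. By (11), $\|w^k\|_*\le1/2$ for some $k<K$, and $\|w^k\|_*\lesssim\sqrt C$ for all $k<K$. Restarting the argument after each halving proves stability. □

## 5. WORST-CASE EXAMPLES

In this section we prove the right inequalities in (2) and (3). Both examples are strictly convex and have linearly independent constraints. They are therefore strongly regular, as required in Nurkanović et al. (2020).

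### 5.1 Building Blocks

We allow complex problems with Hermitian costs, which are real problems of twice the dimension.

**Lemma 7.** Let $\zeta=-1$ and $\Omega=-\Omega$, or let $|\zeta|=1$ and the problem be complex and unconstrained. Suppose that $w=T_x^p(\zeta w)$ and $[A\ B]w_0=x\ne0$. Then, for the plant $\zeta^{-1}(A,B)$, the loop (4) has the nondecaying solution $w_i^k=\zeta^{-k-i}w_i$. The constants $\kappa$ and $C$ are unchanged.

*Proof:* Multiplying stage $i$ by $\zeta^{-k-i}$ is an isometry that commutes with $G$. It maps the trajectories of the old plant from $x$ onto those of the new plant from $\zeta^{-k}x$. It maps $\zeta w$ to $w^{k-1}$ and $w$ to $w^k$. Finally, $\zeta^{-1}[A\ B]w_0^{k-1}=\zeta^{-k}x$. □

Our plants are shift registers with state $s_t=(u_{t-1},\dots,u_{t-D})$, and we take $x=(1,\dots,1)$. The condition $[A\ B]w_0=x$ then means $u_0=1$.

For $h\in\mathbb N$ let $\eta_h:=\sum_{n=1}^h1/n$. Define the filter $a_t:=1/(10(t-h))$ for $0\le t\le2h$, $t\ne h$, and $a_t:=0$ otherwise. Its transform is a multiple of Fejér's sine polynomial,

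$$\hat a(\theta):=\sum_ta_te^{-\mathrm it\theta}=-\frac{\mathrm i}{5}e^{-\mathrm ih\theta}\sum_{n=1}^h\frac{\sin n\theta}{n}.$$

The last sum is classically bounded in modulus by $1+\pi$, so $|\hat a|<1$. By the Fejér–Riesz theorem there is a real filter $a'$, supported in $[0,2h]$, with $|\hat a|^2+|\hat a'|^2=1$.

### 5.2 An Unconstrained Example

**Theorem 8.** Let $j\ge1$ and $0<\kappa\le1/2$. For every sufficiently large $N$ there is an unconstrained problem that satisfies Assumptions 1 and 2 with $C\le e^{c'j/\kappa}$ and for which (4) is not stable.

*Proof:* Take a complex scalar input, $D=2h$, and

$$\|w_t\|^2=|u_t|^2+\tfrac1D|s_t|^2+|u_{t-h}|^2+|(a*u)_t|^2+|(a'*u)_t|^2,$$

$$\langle w_t,Gw_t\rangle=\kappa\operatorname{Im}\big(\overline{u_{t-h}}\,(a*u)_t\big).$$

Then $\|G\|\le\kappa$. Summed over $t\in\mathbb Z$, these two forms have the symbols $4$ and $4\sigma$, where

$$\sigma(\theta):=-\frac\kappa{20}\sum_{n=1}^h\frac{\sin n\theta}{n},\qquad|\sigma|\le\kappa/4.$$

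Continuing any stage with zero inputs shows that $C=12D$ is admissible.

Write $T_x(w)=w^\circ+PGw$, where $w^\circ$ has zero inputs and $P$ projects onto $\mathcal F_N(0)$. Let $f_0:=1$, and for $i\ge1$ let $-f_i$ be the first input of $(PG)^iw^\circ$. The fixed point of $w\mapsto T_x^p(\zeta w)$ is $\sum_i\zeta^{\lfloor i/p\rfloor}(PG)^iw^\circ$. Its first input equals $1$ exactly when

$$\chi(\zeta):=\sum_{i\ge0}\zeta^{\lfloor i/p\rfloor}f_i=0.$$

We first let $N=\infty$ and compute the $f_i$ by Wiener–Hopf factorization, identifying symbols with their filters. For $|\tau|\le1$, let $u$ be the input sequence of the fixed point of $w\mapsto T_x(\tau w)$, extended by ones to $t<0$. Then $1-u_0=\sum_if_i\tau^i$, and stationarity reads $((1-\tau\sigma)*u)_t=0$ for $t\ge0$.

Split $\ln(1-\tau\sigma)=\varphi_++\varphi_-$ into its positive and nonpositive lags, both absolutely summable. Applying the anticausal filter $e^{-\varphi_-}$ gives $(e^{\varphi_+}*u)_0=0$. Hence $1-u_0$ is the value of $e^{\varphi_+}$ at $\theta=0$, that is,

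$$
\sum_if_i\tau^i=\exp\Big(-\sum_{l\ge1}\frac{\phi_l}{l}\tau^l\Big), \tag{12}
$$

where $\phi_l$ is the sum of the coefficients of $\sigma^l$ at positive lags.

We have $\Phi:=|\phi_1|=\kappa\eta_h/40$. Since $\sigma^l$ has degree $lh$, the logarithmic $L^1$ bound for the Dirichlet kernel gives $|\phi_l|\lesssim(\kappa/4)^l\ln(2lh)\lesssim2^{-l}\Phi$. Thus $|\chi|\le\sum_i|f_i|\le e^{c\Phi}$ on the unit disk.

Let $Q\ge3$ be a large absolute constant, and choose the smallest $h$ with $\Phi\ge4Qp$. Then $\Phi\le5Qp$, and so $C\le e^{c'j/\kappa}$. Differentiating (12) gives

$$(i+1)f_{i+1}=-\sum_{l=1}^{i+1}\phi_lf_{i+1-l}.$$

By induction, $|f_{i+1}|\ge Q|f_i|$ for $i<2p$. Indeed, the induction hypothesis bounds the terms with $l\ge2$ by $c\Phi|f_i|/Q\le\Phi|f_i|/2$.

The numbers $\chi(0)$ and $\chi'(0)$ are the sums of the first $p$ and the next $p$ coefficients. Hence $|\chi(0)|\ge1$ and $|\chi'(0)/\chi(0)|\ge Q^p/3$. Suppose $\chi$ had no zero in the open disk. Then $\ln(\chi/\chi(0))$ would have real part at most $c\Phi$, and Carathéodory's inequality would give $Q^p/3\le2c\Phi\le10cQp$. For large $Q$ this fails for all $p\ge2$. So $\chi$ has a zero in the open disk.

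Each $(PG)^iw^\circ$ has finite support, so each $f_i$ is the same for all large $N$. Also, $|f_i|\le\kappa^i\|w^\circ\|$ for $i\ge1$. By Hurwitz's theorem, the zero persists for all large finite $N$.

Finally, replace $G$ by $\alpha G$ with $\alpha\in[0,1]$. At $\alpha=0$ we have $\chi\equiv1$. By Rouché's theorem, $\chi$ has a zero on the unit circle for some $\alpha$. Lemma 7 completes the proof. □

### 5.3 An Example With Two Bounded Inputs

The idea of the main example is to let a constraint become active only in the outer iteration. One input acts as a counter: it converges at a rate close to $\kappa$ and reaches the bound at step $p$. The multiplier that then appears produces a large error in $u_0$.

For this to work, all other signals in the constraint must be smaller than the last increment of the counter, which is proportional to $\kappa^p$. We achieve this without changing their inner products by spreading them over a number of stages proportional to $\kappa^{-2p}$.

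**Theorem 9.** There is an absolute constant $j_0$ with the following property. Let $j\ge j_0$ and $0<\kappa\le1/2$. For every sufficiently large $N$ there is a problem that satisfies Assumptions 1 and 2 with $C\le j^2e^{c'/\kappa}\kappa^{-2j}$ and for which (4) has a solution with $w^{k+1}=-w^k\ne0$. The problem has six inputs, and its only inequalities are symmetric bounds on two of them.

*Proof:* Let $h$ be the smallest integer with $\kappa\eta_h\ge2000$, so that $h\le e^{c'/\kappa}$. With a small absolute constant $c_1$, put

$$\epsilon:=\frac{c_1\kappa}{p\sqrt h},\qquad\mu:=\kappa-2\epsilon,\qquad\bar\nu:=\epsilon\mu^p.$$

Let $M$ be the smallest power of two with $M\ge(h/(c_1\bar\nu))^2$, and let $D:=2M$. Since $\mu^p\ge\kappa^p/2$, we have $D\le j^2e^{c'/\kappa}\kappa^{-2j}$. We take any $N\ge2D$.

*Step 1: An auxiliary linear system.* Define the filter $b$ by $b_h=-b_{2h}=1/10$, with all other entries zero. Let $\mathcal A,\mathcal A',\mathcal B$ be the convolutions with $a,a',b$ on sequences indexed by $t\ge0$. Let $y^a_t:=\sum_{i>t}a_i$ be the response of $a$ to a past of ones, and define $y^{a'}$ and $y^b$ likewise. From $|\hat a|^2+|\hat a'|^2=1$ we get

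$$
\mathcal A^*\mathcal A+\mathcal A'^*\mathcal A'=I,\qquad\mathcal A^*y^a+\mathcal A'^*y^{a'}=0. \tag{13}
$$

For quadruples $\xi=(u,g,g',d)$ of scalar sequences define

$$\mathcal E\xi:=\big(\tfrac\kappa4(\mathcal A^*g+\mathcal A'^*g'),\ \kappa\mathcal Au,\ \kappa\mathcal A'u,\ \mu d\big),\qquad\mathcal D\xi:=g+d-\mathcal Bu,$$

$$\mathcal C\nu:=(\tfrac14\mathcal B^*\nu,\,-\nu,\,0,\,-\nu),\qquad f:=(0,\ \kappa y^a,\ \kappa y^{a'},\ 0).$$

We seek $\nu$ and $\xi^0,\dots,\xi^p$ such that

$$
\begin{gathered}
\xi^0=-\xi^p,\qquad\xi^1=\mathcal E\xi^0-f,\qquad\xi^m=\mathcal E\xi^{m-1}+f\ \ (1<m<p),\\
\xi^p=\mathcal E\xi^{p-1}+f+\mathcal C\nu,\qquad\mathcal D\xi^p=y^b.
\end{gathered} \tag{14}
$$

We use the norm $\|\nu\|_\circ:=\sup_t2^{t/h}|\nu_t|$. In this norm, $\kappa\mathcal A$ and $\kappa\mathcal A^*$ are bounded by an absolute constant, and $\mathcal A'$ by $c\sqrt h$. By (13), $\mathcal E^2$ multiplies the $u$-component by $\kappa^2/4$. Hence the components $u,g,d$ of $\mathcal E^m\mathcal C\nu$ have norm $\lesssim2^{-m}\|\nu\|_\circ$. For $g'$ the same holds with an extra factor $\sqrt h$.

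Since $\mathcal Ef=0$, the recursions in (14) are solved by $\xi^p=f+\sum_{n\ge0}(-\mathcal E^p)^n\mathcal C\nu$. The last equation becomes

$$(2+\mathcal K)\nu=y:=\kappa y^a-y^b,\qquad\mathcal K:=\tfrac14\mathcal B\mathcal B^*-\sum_{n\ge1}\mathcal D(-\mathcal E^p)^n\mathcal C.$$

We have $\|\mathcal B\|_\circ\le0.6$ and $\|\mathcal B^*\|_\circ\le0.075$, so $\|\mathcal K\|_\circ\le1/50$ if $j_0$ is large. Moreover, $0\le y_t\le y_h=(\kappa\eta_h+1)/10\in[200,201]$, and $y_t=0$ for $t\ge2h$. Thus $\|y\|_\circ\le4y_h$, and the equation has a solution with $\|\nu-y/2\|_\circ\le0.021\,y_h$. For large $j_0$, the $u$-component of $\xi^p$ therefore satisfies

$$
u_0^p\ge\tfrac1{40}(\nu_h-\nu_{2h})-c\,2^{-p}\ge2. \tag{15}
$$

The sequences $\nu$, $u^m$, $g^m$, $d^m$, $y^b$ and $\mathcal D\xi^m-y^b$ all have $\|\cdot\|_\circ\lesssim1$, and $\|g'^m\|_\circ\lesssim\sqrt h$.

*Step 2: The problem.* By Golay (1961), there is an $\mathbb R^2$-valued filter $r$, supported in $[0,M-1]$, with entries $\pm(2M)^{-1/2}$ and $|\hat r|\equiv1$. Its convolution operator satisfies $\mathcal R^*\mathcal R=I$. If $v$ is any of the six kinds of sequences just listed and $c_1$ is small, then

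$$
\sup_t|(\mathcal Rv)_t|\le c\,hM^{-1/2}\le\bar\nu/2,\qquad\|(\mathcal Rv)_{\ge D}\|_{\ell_2}\lesssim\sqrt h\,2^{-M/h}. \tag{16}
$$

We take the real shift register of length $D$ and add inputs $\mathbf g,\mathbf d\in\mathbb R^2$ and $g'\in\mathbb R$ that do not enter the dynamics. With $\mathbf 1:=(1,1)$, let

$$\|w_t\|^2=u_t^2+\tfrac1D|s_t|^2+u_{t-D}^2+|(r*a*u)_t|^2+(a'*u)_t^2+|\mathbf g_t|^2+g_t'^2+|\mathbf d_t|^2,$$

$$\langle w_t,Gw_t\rangle=2\kappa\,\mathbf g_t^\top(r*a*u)_t+2\kappa\,g_t'(a'*u)_t+\mu|\mathbf d_t|^2+2\epsilon\,u_{t-D}\mathbf 1^\top\mathbf d_t.$$

All filters are supported in $[0,D]$, so these are functions of one stage, and $\|G\|\le\kappa$. Put

$$d_\infty:=\frac\epsilon{1-\mu},\qquad\gamma:=\frac{2d_\infty-\mu\bar\nu}{1+\mu^p},\qquad\Lambda:=3\epsilon\mu^{p-1},$$

and note that $\frac32\epsilon\le\gamma\le2d_\infty\le4\epsilon$. The constraint is

$$\mathbf z_t:=\mathbf g_t+\mathbf d_t-(r*b*u)_t+\Lambda u_{t-D}\mathbf 1\in[-\bar z,\bar z]^2,\qquad\bar z:=\Lambda+d_\infty-\mu^{p-1}\gamma-2\bar\nu.$$

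For large $j_0$ we have $\bar z\ge\epsilon/2$. Using $\mathbf z$ as an input in place of $\mathbf d$ turns the constraint into two input bounds. Any stage can be continued with $u=g'=0$, $\mathbf d=0$ and $\mathbf g$ chosen so that $\mathbf z=0$. This verifies Assumption 2 with $C\lesssim D$.

*Step 3: Reference iterates.* Let $\mathbf I_t:=\mathbf 1$ for $t<D$ and $\mathbf I_t:=0$ otherwise. Let $\bar\nu^m:=0$ for $m<p$ and $\bar\nu^p:=\bar\nu$, where $m$ is an index. For $1\le m\le p$, let $\hat w^m$ start at $x$ and have the inputs $u^m$, $g'^m$ and

$$\mathbf g^m:=\mathcal Rg^m-\bar\nu^m\mathbf I,\qquad\mathbf d^m:=\mathcal Rd^m+(d_\infty-\mu^{m-1}\gamma-\bar\nu^m)\mathbf I.$$

Set $\hat w^0:=-\hat w^p$. Since the entries of $a$ and of $b$ sum to zero, a history with initial state $\pm x$ gives $r*a*u=\mathcal R(\mathcal Au\pm y^a)$, and likewise for $b$. For $t<D$ we obtain

$$\mathbf z_t^m=\big(\mathcal R(\mathcal D\xi^m-y^b)\big)_t+(\Lambda+d_\infty-\mu^{m-1}\gamma-2\bar\nu^m)\mathbf 1.$$

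For $m=p$ this equals $\bar z\mathbf 1$ by (14). For $m<p$, the coefficient of $\mathbf 1$ lies below $\bar z$ by at least $\mu^{p-2}(1-\mu)\gamma-2\bar\nu\ge\bar\nu$. It lies above $-\bar z$ by at least $2\Lambda-\mu^{p-1}\gamma-2\bar\nu\ge\bar\nu$. By (16), the bounds are then inactive.

For $t\ge D$ and all $m$, we have $|\mathbf z_t^m|\lesssim\bar\nu+\Lambda\lesssim2^{-p}\epsilon$, which is below $\bar z$ for large $j_0$. Hence $\hat w^1,\dots,\hat w^p$ are feasible.

As multipliers of the upper bounds we take $\boldsymbol\nu_t:=(\mathcal R\nu)_t+\bar\nu\mathbf 1$ for $m=p$ and $t<D$. All other multipliers are zero. They are nonnegative by (16), and complementarity holds.

*Step 4: Stationarity.* Mark the previous iterate by a minus superscript, and let its initial state be $\pm x$. For $N=\infty$, stationarity of the QP with respect to the inputs reads

$$
\begin{aligned}
4u&=\kappa\mathcal A^*\mathcal R^*\mathbf g^-+\kappa\mathcal A'^*g'^-+\mathcal B^*\mathcal R^*\boldsymbol\nu+\epsilon\mathbf 1^\top\mathbf d^-_{\,\cdot+D},\\
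\mathbf g&=\kappa\mathcal R(\mathcal Au^-\pm y^a)-\boldsymbol\nu,\qquad g'=\kappa(\mathcal A'u^-\pm y^{a'}),\\
\mathbf d&=\mu\mathbf d^-\pm\epsilon\mathbf I-\boldsymbol\nu+\epsilon u^-_{\,\cdot-D}\mathbf 1,
\end{aligned}
$$

where the very last term is present only for $t\ge D$. The lower sign applies to $m=1$.

By (14), $\mathcal R^*\mathcal R=I$ and the choice of $d_\infty$ and $\gamma$, the reference iterates satisfy these equations up to three kinds of residuals:

- The term $\epsilon u^-_{\,\cdot-D}\mathbf 1$ has $\ell_2$-norm $\lesssim\epsilon\sqrt h$.
- The terms $\kappa\bar\nu\mathcal A^*\mathcal R^*\mathbf I$ and $\bar\nu\mathcal B^*\mathcal R^*\mathbf I$ have norm $\lesssim\bar\nu\sqrt h$. Indeed, the adjoint convolutions commute, and $\kappa\mathcal A^*\mathbf I$ and $\mathcal B^*\mathbf I$ are bounded by an absolute constant and vanish outside $[D-2h,D)$.
- The tails of $\mathcal R\nu$ and $\mathbf d^-$ on $t\ge D$ are bounded by (16).

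Cutting the horizon at $N\ge2D$ removes stages on which the reference iterates have norm $\lesssim h2^{-M/h}$, and adds a residual of the same order. For small $c_1$, the total residual is at most $1/4$.

Thus $\hat w^m$ solves its QP exactly after a linear term of $\ell_2$-norm at most $1/4$ in the inputs is added to the objective. Since $\|\cdot\|$ dominates the $\ell_2$-norm of the inputs, strong convexity gives

$$\|T_x(\hat w^{m-1})-\hat w^m\|\le1/4,\qquad1\le m\le p.$$

*Step 5: The orbit.* As $T_x$ is a $\frac12$-contraction, $\|T_x^p(-\hat w^p)-\hat w^p\|\le1/2$. The fixed point of $w\mapsto T_x^p(-w)$ is therefore within distance $1$ of $\hat w^p$. By (15), it has $u_0\ge1$.

Replace $G$ by $\alpha G$ with $\alpha\in[0,1]$. The fixed point depends continuously on $\alpha$. At $\alpha=0$ it has $u=g'=0$ and $\mathbf g=\mathbf d=0$, since this is the unconstrained minimizer and is feasible by (16). Hence $u_0=1$ for some $\alpha$, and Lemma 7 with $\zeta=-1$ gives the orbit. □

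**Corollary 10.** The bounds (2) and (3) hold for all $j\ge1$ and $0<\kappa\le1/2$. Moreover, suppose that $j$ and $1/\kappa$ exceed suitable absolute constants and that $N$ is sufficiently large. Then the problem of Theorem 9 becomes stable when its input bounds are removed. With the bounds, its origin is locally exponentially stable and its periodic orbit contains active-set changes.

*Proof:* Theorem 6 gives the left inequalities. Theorem 8 gives the right inequality in (3). Since $C^*\le C_0^*$, it also gives the one in (2) for $j<j_0$. Theorem 9 covers $j\ge j_0$.

Without its bounds, the problem of Theorem 9 still has $C\lesssim D$. For large $j$ and $1/\kappa$ we have $j^2e^{c'/\kappa}\kappa^{-2j}\le c\,e^{cj/\kappa}$, so Theorem 6 shows that it is stable. Near the origin the bounds are inactive, which gives local stability. Along the orbit, some bound must be active in some QP, since otherwise the unconstrained loop would have the same orbit. By symmetry, the opposite bound is active one sample later. □

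## 6. CONCLUSION

We determined the closed-loop stability limit of the unshifted AS-RTI with exact predictions and a constant Hessian approximation, for long-horizon linear-quadratic problems. Without inequality constraints, the limit grows by a factor $e^{\Theta(1/\kappa)}$ per inner iteration. Under active-set changes this factor is available only once, and the limit grows at the rate $\kappa^{-2}$ given by the contraction estimate. The examples apply to any class of NMPC problems that contains (1), while the stability results are proved for (1) only. The examples have a large state dimension, and we have not optimized the constants. The factor $j^2$ in (2) and the limits in fixed dimension remain open.
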